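# Minimax-Optimal Estimation of Every Jacobian Series by Multiplexed Fixed-Point Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods apply a power series $\psi$ in the Jacobian $A$ of an inner iteration to a vector $c$. When only $n$ independent contractive samples of $A$ are available, the error depends on how the samples are arranged into products. This paper determines the smallest worst-case error of any estimator. For every series continuous on the closed unit disc and every $n$, the minimax mean squared error for $\psi(A)c$ is, within universal constants, an explicit one-dimensional integral of $\psi$. Multiplied by $n$, this error converges to the largest local Dirichlet integral of $\psi$. The lower bounds hold even for estimators that see the whole sampled matrices. We match them within a constant factor by a one-pass method that computes one vector-Jacobian product per sample and stores $O(\log n)$ vectors. The method superposes Jacobian products of different orders with random signs, so that one sample corrects many of them. We also identify when mixing matters. For polynomials with nonnegative coefficients, a suitable minibatch schedule already attains the sharp constant. For signed coefficients, every combination of independent runs of the two standard estimators can lose a logarithmic factor.

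## 1 Introduction

Hyperparameter optimization, meta learning, and influence estimation differentiate an outer cost $f$ through a fixed point $x(\lambda)=\varphi(x(\lambda),\lambda)$. With $A=\partial_x\varphi$ and $c=\partial_xf$, the hypergradient is

$$\mathrm d_\lambda f=\partial_\lambda\varphi\,(I-A)^{-1}c+\partial_\lambda f .$$

Practical methods replace the inverse by a truncated Neumann series, or by a series with other weights when damping, momentum, or extrapolation is used. In each case the expensive quantity is a *Jacobian series*

$$\psi(A)c=\sum_{k\ge0}a_kA^kc .$$

In stochastic problems, $A$ is accessed through vector-Jacobian products (VJPs) with independent samples $\hat A_1,\hat A_2,\dots$. Terashita & Hara (2025) observed that the stochastic fixed-point method (StocFP) and stochastic recurrent backpropagation (StocRB) estimate $A^k$ from different sample sequences. Their method, MixedFP, mixes these sequences and improves the non-decaying term of an error bound by a factor of at most two. Their work raises two questions. How far can any arrangement of the samples reduce the error for Jacobian products of all orders? Can that limit be reached without spending more VJPs per sample?

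We answer both questions. Let $R_n(\psi)$ be the minimax mean squared error from $n$ samples of norm at most one. With $r=1-\frac1{2n}$, we prove

$$R_n(\psi)\ \asymp\ \Omega_n(\psi):=\sup_{|z|=1}\int_{|w|=1}|\psi(w)-\psi(z)|^2\,\frac{1-r^2}{|w-rz|^2}\,\frac{|\mathrm dw|}{2\pi},\tag{1}$$

with constants independent of $\psi$ and $n$. The sensitivity of $\psi$ to matrix perturbations does not predict this answer. The map $A\mapsto A^k$ has Lipschitz constant $k$, which suggests an error of order $k^2/n$. The true order is $\min\{1,k/n\}$.

Our contributions are the following.

- We prove (1) for every series and every sample size (Theorem 4.1), and we find the exact limit of $nR_n(\psi)$ (Theorem 4.2).
- We introduce the multiplexed fixed-point iteration (MuxFP). It attains (1) with one VJP per sample and $O(\log n)$ stored vectors, and it is unbiased when $\deg\psi\le n/2$ (Theorem 4.4).
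- We show that mixing is unnecessary for polynomials with nonnegative coefficients (Theorem 4.5), while unmixed estimators lose an unbounded factor in general (Theorem 4.6).

## 2 Related Work

StocFP was used by Koh & Liang (2017) and analyzed by Grazzi et al. (2021). Ji et al. (2021) analyzed StocRB with geometrically decaying batch sizes. Besides MixedFP, Bohne et al. (2026) modify the products themselves, by pairing samples antithetically around a reference Hessian. For the single series $(1-z)^{-1}$, the task is to solve a linear equation, and efficient estimators are known (Polyak & Juditsky, 1992; Mou et al., 2022). Their analyses rely on that equation and do not cover a general $\psi$.

In statistics, Koltchinskii (2021) and Chang & Kuchibhotla (2026) estimate smooth scalar functionals of a mean operator from fully observed samples, under conditions on the dimension or effective dimension. Our target is a vector, the dimension is unrestricted, and we count VJPs. Deterministic perturbation bounds for functions of contractions were given by Aleksandrov & Peller (2010).

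Several of our tools come from elsewhere. The local Dirichlet integral is due to Richter & Sundberg (1991). Bao et al. (2017) studied the functions for which it is bounded, and Mashreghi & Ransford (2019) studied Fejér means in such spaces. Random-sign compression appears in online gradient estimation (Tallec & Ollivier, 2018). Correcting a pilot by its estimated residual goes back at least to Halton (1962). Our telescoping of variances resembles the total-variance argument of Azar et al. (2013). The factorization in Lemma D.1 is the Schur recursion used in quantum signal processing (Motlagh & Wiebe, 2024).

## 3 Jacobian Series and Their Stochastic Estimation

This section fixes the model and recalls the two standard estimators.

### 3.1 Setting

**Assumption 1.** *The samples are independent copies of a random matrix $\hat A\in\mathbb R^{d\times d}$ with $\|\hat A\|\le1$ almost surely and $\mathbb E\hat A=A$. The vector $c$ is known and $\|c\|\le1$.*

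**Assumption 2.** *The function $\psi(z)=\sum_ka_kz^k$ has real coefficients, is analytic in the unit disc, and is continuous on its closure.*

Both assumptions hold throughout, and $\psi(A)=\lim_{s\uparrow1}\psi(sA)$. The condition $\|\hat A\|\le\hat\rho<1$ of Terashita & Hara reduces to Assumption 1 on replacing $\hat A$ by $\hat A/\hat\rho$ and $\psi(z)$ by $\psi(\hat\rho z)$. Every such law arises from an inner iteration, namely $\hat\varphi(x,\lambda)=\hat A^\top x+\lambda$.

The minimax risk is

$$R_n(\psi)=\inf_{\hat v}\ \sup_{d,\ \mathrm{law}(\hat A),\ c}\ \mathbb E\|\hat v-\psi(A)c\|^2 .$$

The infimum is over all possibly randomized estimators that observe $n$ whole matrices.

Define the shifted tails and the *local Dirichlet integral* by

$$\psi_t(z)=\sum_{k>t}a_kz^{k-t-1},\qquad D_z(\psi)=\sum_{t\ge0}|\psi_t(z)|^2,\qquad D(\psi)=\sup_{|z|=1}D_z(\psi).$$

Each $\psi_t$ extends continuously to the closed disc. Since $\frac{\psi(w)-\psi(z)}{w-z}=\sum_t\psi_t(z)w^t$, the number $D_z(\psi)$ is the mean square of this difference quotient over $|w|=1$.

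We write $\|\cdot\|_\infty$ for the supremum norm on the circle. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.2 StocRB and StocFP with Minibatches

Let $\deg\psi\le K$. Let $\bar A_0,\dots,\bar A_{K-1}$ be averages of disjoint minibatches of sizes $b_0,\dots,b_{K-1}$. StocRB computes

$$y_0=c,\qquad y_{t+1}=\bar A_ty_t,\qquad\text{output }\ \textstyle\sum_{t\le K}a_ty_t.\tag{2}$$

StocFP computes

$$w_K=a_Kc,\qquad w_t=\bar A_tw_{t+1}+a_tc,\qquad\text{output }\ w_0.\tag{3}$$

Both are unbiased and use one VJP per sample. More generally, StocFP estimates $\sum_jh_j(A)x_j$ for given polynomials $h_j$ and vectors $x_j$ with the same number of VJPs. It suffices to replace $a_tc$ by $\sum_jh_j[t]x_j$, where $h[t]$ denotes the coefficient of $z^t$ in $h$.

## 4 Optimal Variance Reduction

Section 4.1 determines the minimax risk, Section 4.2 attains it with VJPs, and Section 4.3 examines the role of mixing. All proofs are in the appendix.

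### 4.1 The Minimax Risk

**Theorem 4.1** (Every sample size). *For every $\psi$ and $n\ge1$,*

$$\tfrac1{12}\,\Omega_n(\psi)\le R_n(\psi)\le5\,\Omega_n(\psi).$$

**Theorem 4.2** (Sharp constant). *For every $\psi$ and $n\ge1$, we have $R_n(\psi)\le D(\psi)/n$. Moreover,*

$$\lim_{n\to\infty}nR_n(\psi)=D(\psi)\in[0,\infty].$$

*If $\deg\psi\le K$ and $1\le K\le n$, then $R_n(\psi)\ge\big(1-5(K/n)^{1/4}\big)D(\psi)/n$.*

In particular, the rate $1/n$ is achievable exactly when the local Dirichlet integrals of $\psi$ are bounded.

### 4.2 Multiplexed Fixed-Point Iteration (MuxFP)

The upper bounds above use the sample mean as a matrix, and every multiplication by it costs $n$ VJPs. To use each sample only once, we start from a StocRB run and its residuals $r_t=Ay_t-y_{t+1}$. Since $A^kc-y_k=\sum_{t<k}A^{k-1-t}r_t$,

$$\psi(A)c=\sum_{t\le K}a_ty_t+\sum_{t<K}\psi_t(A)r_t.\tag{4}$$

MuxFP estimates all residuals from the same VJPs. Let $N\ge4K$ be a power of two, and set

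$$b_t=\big\lceil(N/(t+1))^{3/4}\big\rceil .\tag{5}$$

Each of the following stages uses fresh samples.

1. Run StocRB with the schedule (5) to obtain $y_0,\dots,y_K$.
2. Draw independent uniform signs $\epsilon_{mt}$ and compute
$$\hat r_t=\frac1N\sum_{m<N}\epsilon_{mt}\Big(\hat A_m\sum_{u<K}\epsilon_{mu}y_u-\sum_{u<K}\epsilon_{mu}y_{u+1}\Big),\qquad t<K .$$
3. Estimate $\sum_t\psi_t(A)\hat r_t$ by StocFP with the schedule (5), and add $\sum_ta_ty_t$.

**Remark 1.** *Superposing $K$ vectors does not multiply the noise by $K$. A contraction satisfies $\mathbb E\|(\hat A-A)y\|^2\le\|y\|^2-\|Ay\|^2$, and these bounds telescope along $c,Ac,A^2c,\dots$. All orders of the Jacobian product together carry only one unit of noise.*

This version stores $O(K)$ vectors. Appendix D gives a streaming version that superposes two vectors per dyadic range of orders.

**Theorem 4.3** (MuxFP for polynomials). *Let $\deg\psi\le K$ with $K\ge1$, and let $N\ge4K$ be a power of two. Both versions of MuxFP use at most $CN$ samples, with one VJP each. Both are unbiased and have variance at most $CD(\psi)/N$. The streaming version stores $O(\log(K+1))$ vectors.*

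Applying this to a smoothed truncation of $\psi$ gives the main algorithmic result.

**Theorem 4.4** (One VJP per sample suffices). *For every $\psi$ and $n\ge1$, there is a one-pass estimator $\hat v$ that uses at most $n$ samples, with one VJP each, and satisfies*

$$\mathbb E\|\hat v-\psi(A)c\|^2\le C\,\Omega_n(\psi)\le12\,C\,R_n(\psi)$$

*on every instance. It stores $O(\log(n+1))$ vectors and $O(n)$ scalars precomputed from $\psi$ and $n$. Apart from this precomputation and the VJPs, it uses $O(nd\log(n+1))$ operations. If $\psi$ is a polynomial of degree at most $n/2$, the estimator can be taken unbiased.*

Thus access to whole matrices, repeated passes, and unlimited computation together improve the worst-case error by at most a universal factor.

### 4.3 When Mixing Is Needed

**Theorem 4.5** (Nonnegative coefficients). *Let $\psi$ have degree $K\ge1$ and nonnegative coefficients, and let $n>2K$. Then $D(\psi)=\sum_t\psi_t(1)^2$. StocRB with*

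$$b_t=1+\big\lceil(n-2K)\,\psi_t(1)^2/D(\psi)\big\rceil$$

*uses at most $n$ samples and has variance at most $D(\psi)/(n-2K)$.*

By Theorem 4.2, this is $(1+o(1))R_n(\psi)$ whenever $K=o(n)$.

Signed coefficients behave differently. Call an estimator *unmixed* if it fixes a finite decomposition $\psi=\sum_i\psi^{(i)}$ into polynomials, estimates the terms by independent runs of (2) or (3) with arbitrary fixed schedules, and adds the results. This class includes weighted averages of independent runs and multilevel splittings of the series.

**Theorem 4.6** (Unmixed estimators lose a logarithm). *For every sufficiently large $K$, there are a polynomial $\psi$ with $\deg\psi\le K$ and $D(\psi)\le C$, and a single instance, on which every unmixed estimator using $n$ samples has variance at least $\log K/(Cn)$.*

The loss of a well-tuned StocFP is at most polylogarithmic (Remark 2 in Appendix C). Table 1 collects the results.

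| Method | Access per sample | Series | Worst-case squared error |
|---|---|---|---|
| Any estimator | whole matrix | every $\psi$ | $\ge\Omega_n/12$ |
| Plug-in | whole matrix | every $\psi$ | $\le D/n$ |
| Tuned StocRB | one VJP | $a_k\ge0$, degree $K$ | $\le D/(n-2K)$ |
| Any unmixed estimator | one VJP | some $\psi$ of degree $\le K$ | $\ge D\log K/(Cn)$ |
| **MuxFP** | **one VJP** | **every $\psi$** | $\le C\,\Omega_n$ |

Table 1: Error bounds for estimating $\psi(A)c$ from $n$ samples.

## 5 Examples

Suppose $\|\hat A\|\le\hat\rho$, and rescale as in Section 3.1.

**Jacobian products.** For $A^kc$ we have $D=k\hat\rho^{2k}$ and $\Omega_n=2\hat\rho^{2k}\big(1-(1-\frac1{2n})^k\big)$. The risk is of order $\hat\rho^{2k}\min\{1,k/n\}$ for all $k$ and $n$. It equals $(1+o(1))k\hat\rho^{2k}/n$ when $k=o(n)$.

**Truncated Neumann series.** For $\sum_{k\le K}A^kc$ we have

$$D=\sum_{t=1}^{K}\Big(\frac{\hat\rho^{\,t}-\hat\rho^{K+1}}{1-\hat\rho}\Big)^2,$$

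which tends to $K(K+1)(2K+1)/6$ as $\hat\rho\to1$. When $K=o(n)$, no mixing of sample sequences has worst-case error below $(1-o(1))D/n$.

**The inverse.** For $(I-A)^{-1}c$ we have $D=\hat\rho^2/\big((1-\hat\rho)^2(1-\hat\rho^2)\big)$. This is half of the constant $\sigma_1$ of Terashita & Hara (2025, Theorem 4.1) at $\rho=\hat\rho$ and $L_f=1$.

## 6 Conclusion

We determined the minimax error for every Jacobian series at every sample size, found its sharp asymptotic constant, and attained the error within a universal factor using one VJP per sample and logarithmically many vectors.

The characterization is a worst case over dimensions and over Jacobians that need not be symmetric. The upper bounds hold for symmetric Jacobians, but they need not be tight for that smaller class. We assumed an exact inner solution and a known budget $n$. The constant for MuxFP has not been optimized, and we report no experiments. It remains open whether one VJP per sample can attain the sharp constant for signed series.

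# A Preliminaries

We use the matrix-valued von Neumann inequality (Paulsen, 2002) in the following form. If $\|B\|\le1$ and the functions $h_i$ satisfy Assumption 2, then

$$\Big\|\sum_ih_i(B)h_i(B)^\top\Big\|,\ \ \Big\|\sum_ih_i(B)^\top h_i(B)\Big\|\ \le\ \sup_{|z|=1}\sum_i|h_i(z)|^2.\tag{6}$$

Let $W=(I-A^\top A)^{1/2}$, so that $\|Wx\|^2=\|x\|^2-\|Ax\|^2$. For a fixed $x$ and a minibatch average $\bar A$ of size $b$,

$$\mathbb E\|(\bar A-A)x\|^2\le\frac{\|Wx\|^2}b,\qquad\sum_{l\ge0}\|WA^lx\|^2\le\|x\|^2.\tag{7}$$

The first bound follows from $\|\hat Ax\|\le\|x\|$, and the second sum telescopes.

For a pair $Z=(Z^{(1)},Z^{(2)})$ of vectors in $\mathbb R^d$, a $2\times2$ matrix acts by forming linear combinations of the two entries.

**Lemma A.1** (Noise propagation). *Let the $U_t$ be orthogonal $2\times2$ matrices, and let*

$$Z_{t+1}=U_{t+1}\big(\bar A_tZ_t^{(1)}+x_t,\ Z_t^{(2)}\big),\qquad t<\ell .$$

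*Assume that the minibatches, of sizes $b_t$, are independent of each other and of the inputs $(Z_0,x_0,x_1,\dots)$. Let $\bar Z_t$ follow the same recursion with $A$ in place of $\bar A_t$. Put $\delta_t=\mathbb E\|WZ_t^{(1)}\|^2$ and $\bar\delta_t=\mathbb E\|W\bar Z_t^{(1)}\|^2$. Then $\bar Z_t$ is the conditional mean of $Z_t$ given the inputs, and:*

*(a) $\mathbb E\|Z_\ell-\bar Z_\ell\|^2\le\sum_{t<\ell}\bar\delta_t/b_t$.*

*(b) $\sum_{t<\ell}(1-1/b_t)\delta_t\le\sum_{t<\ell}\bar\delta_t$.*

*(c) If all $x_t=0$, then $\sum_{t<\ell}\|W\bar Z_t^{(1)}\|^2\le\|Z_0\|^2$.*

*Proof.* The error $E_t=Z_t-\bar Z_t$ satisfies

$$E_{t+1}=U_{t+1}\big(AE_t^{(1)}+(\bar A_t-A)Z_t^{(1)},\ E_t^{(2)}\big).$$

It therefore has conditional mean zero, so $\mathbb E\|WE_t^{(1)}\|^2=\delta_t-\bar\delta_t\ge0$. By (7),

$$\mathbb E\|E_{t+1}\|^2-\mathbb E\|E_t\|^2\le\bar\delta_t-(1-1/b_t)\delta_t\le\bar\delta_t/b_t .$$

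Summing over $t$ gives (a) and (b). For (c), sum the identities $\|\bar Z_{t+1}\|^2=\|\bar Z_t\|^2-\|W\bar Z_t^{(1)}\|^2$. □

With $U_t=I$, the lemma covers StocRB and, after reversing time, StocFP.

Write $T_t(z)=z^{t+1}\psi_t(z)=\sum_{k>t}a_kz^k$. On the circle, $D_z(\psi)=\sum_t|T_t(z)|^2$.

**Lemma A.2** (Truncation). *The Fejér mean $\sigma_K\psi=\sum_{k<K}(1-k/K)a_kz^k$ satisfies*

$$\|\psi-\sigma_K\psi\|_\infty^2\le D(\psi)/K,\qquad D(\sigma_K\psi)\le4D(\psi).$$

*Proof.* We have $\psi-\sigma_K\psi=K^{-1}\sum_{t<K}T_t$, so the first bound follows from Cauchy–Schwarz. The tail of $\sigma_K\psi$ beyond degree $s$ vanishes for $s\ge K$. For $s<K$ it equals

$$\Big(1-\frac{s+1}K\Big)T_s-\frac1K\sum_{s<t<K}T_t ,$$

whose modulus is at most $|T_s|+\sqrt{D(\psi)/K}$. Taking the $\ell_2$ norm over $s<K$ gives the second bound. □

**Lemma A.3** (Smoothing). *Let $r=1-\frac1{2n}$ and $\psi^r(z)=\psi(rz)$. Then*

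$$\Omega_n(\psi)=\sup_{|z|=1}\Big\{|\psi(z)-\psi(rz)|^2+(1-r^2)D_{rz}(\psi)\Big\}.\tag{8}$$

*Consequently, $\|\psi-\psi^r\|_\infty^2\le\Omega_n(\psi)$ and $D(\psi^r)\le\frac43n\,\Omega_n(\psi)$.*

*Proof.* The Poisson kernel in (1) is a probability density under which $\psi$ has mean $\psi(rz)$. By the difference-quotient formula in Section 3.1, the variance of $\psi$ under this density is $(1-r^2)D_{rz}(\psi)$. This proves (8).

Next, $(\psi^r)_t(z)=r^{t+1}\psi_t(rz)$, so $D_z(\psi^r)\le D_{rz}(\psi)$. The claim follows from $1-r^2\ge\frac3{4n}$. □

# B Analysis of the Minimax Risk

## B.1 Upper Bound

**Lemma B.1.** *If $\bar A$ is the mean of $n$ samples, then $\mathbb E\|\psi(\bar A)c-\psi(A)c\|^2\le D(\psi)/n$.*

*Proof.* First suppose that $\psi$ is analytic in a larger disc. Telescoping each power gives

$$\psi(\bar A)c-\psi(A)c=\sum_t\psi_t(\bar A)(\bar A-A)A^tc .$$

Every realization of $\bar A$ is a contraction. By (6), the squared norm of the right side is at most $D(\psi)\sum_t\|(\bar A-A)A^tc\|^2$. By (7), the expectation of this quantity is at most $D(\psi)/n$.

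In general, apply this to $\psi^s(z)=\psi(sz)$ and let $s\uparrow1$. The maximum principle, applied to finite sums of the $|\psi_t|^2$, gives $D_z(\psi^s)\le D_{sz}(\psi)\le D(\psi)$. By (6), $\psi^s(B)\to\psi(B)$ uniformly over contractions $B$. □

## B.2 Lower Bounds

We may use complex instances. Indeed, identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves norms and commutes with real power series.

**Lemma B.2.** *For $|z|=1$ and $r=1-\frac1{2n}$, we have $R_n(\psi)\ge\frac16|\psi(z)-\psi(rz)|^2$.*

*Proof.* Take $c=1$. Compare the law $\hat A=z$ with the law that gives $z$ with probability $r$ and $0$ otherwise. Under the second law, all samples equal $z$ with probability $r^n\ge\frac12$. Let $v$ be the estimator's output on that data set. The larger of the two risks is at least

$$\tfrac13\,\mathbb E|v-\psi(z)|^2+\tfrac23\cdot\tfrac12\,\mathbb E|v-\psi(rz)|^2\ge\tfrac16|\psi(z)-\psi(rz)|^2.\qquad\square$$

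**Lemma B.3.** *For $|z|=1$ and every integer $M\ge1$,*

$$R_n(\psi)\ge\frac{D_{(1-1/M)z}(\psi)}{(\sqrt n+\sqrt M)^2}.$$

*Proof.* (The instance) Work on $\mathbb C^L\oplus\mathbb C^M$, and let $S(x_0,\dots,x_{L-1})=(x_1,\dots,x_{L-1},0)$. Given $\theta\in[-1,1]^M$, draw $i$ uniformly from $\{1,\dots,M\}$, and then draw a sign $\varepsilon$ with mean $\theta_i$. Define

$$\hat A(x,y)=\big(Sx,\ z(y-y_ie_i)+\varepsilon x_0e_i\big).$$

The squared norm of the image is $\|x\|^2+\|y\|^2-|y_i|^2$, so $\hat A$ is a contraction. With $u=(1-1/M)z$, its mean is

$$A(x,y)=(Sx,\ uy+x_0\theta/M).$$

Let $c=(x,0)$, and set $x_t=0$ for $t\ge L$. The second block of $A^kc$ is $\frac\theta M\sum_{t<k}u^{k-1-t}x_t$. Since $A$ has spectral radius less than one, we may sum the series. The second block of $\psi(A)c$ is then $\frac\theta M\sum_{t<L}\psi_t(u)x_t$.

Choose the unit vector $x$ so that this block equals $\kappa\theta/M$, where $\kappa^2=\sum_{t<L}|\psi_t(u)|^2$. Then $R_n(\psi)$ is at least $\kappa^2/M^2$ times any Bayes risk for estimating $\theta$ from $n$ pairs $(i,\varepsilon)$.

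(The Bayes risk) Give the variables $(1+\theta_i)/2$ independent $\mathrm{Beta}(s/2,s/2)$ priors. If coordinate $i$ is observed $m$ times, the expected posterior variance of $\theta_i$ is $\frac s{(s+1)(m+s)}$. The count $m$ is independent of $\theta$ and has mean $n/M$. Jensen's inequality gives

$$R_n(\psi)\ge\frac{\kappa^2s}{(s+1)(n+sM)}.$$

Take $s=\sqrt{n/M}$ and let $L\to\infty$. □

## B.3 Main Minimax Theorems

*Proof of Theorem 4.1.* Apply Lemma B.3 with $M=2n$. Since $(1+\sqrt2)^2\le6$ and $1-r^2\le1/n$, we obtain

$$R_n(\psi)\ge\tfrac16(1-r^2)D_{rz}(\psi).$$

Averaging this with Lemma B.2 and using (8) proves the lower bound.

For the upper bound, output $\psi^r(\bar A)c$. By (6) and Lemmas A.3 and B.1, its risk is at most $(1+\sqrt{4/3})^2\,\Omega_n(\psi)\le5\,\Omega_n(\psi)$. □

*Proof of Theorem 4.2.* The upper bound is Lemma B.1. For fixed $M$ and $z$, Lemma B.3 gives $\liminf_nnR_n(\psi)\ge D_{(1-1/M)z}(\psi)$. Let $M\to\infty$, apply Fatou's lemma to the sum over $t$, and take the supremum over $z$. This proves the limit.

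For the last claim, we may assume $n\ge2$, since otherwise the bound is nonpositive. Put $M=\lceil\sqrt{nK}\rceil\ge2$. Apply the maximum principle to $z^{-K}(\psi_t(z))_{t<K}$ on $|z|\ge1-1/M$. It gives

$$\max_{|z|=1}D_{(1-1/M)z}(\psi)\ge(1-1/M)^{2K}D(\psi)\ge\big(1-2\sqrt{K/n}\big)D(\psi).$$

Also $(1+\sqrt{M/n})^{-2}\ge1-3(K/n)^{1/4}$. Lemma B.3 now gives the claim. □

# C Analysis of MuxFP

Write $D=D(\psi)$. We assume $D>0$, since a constant $\psi$ needs no samples.

## C.1 Multiplexing

The following setting covers both versions of MuxFP. We have finitely many *pilot pairs* $(y_\alpha,y'_\alpha)$ with $y'_\alpha=\bar A_\alpha y_\alpha$, where the minibatch $\bar A_\alpha$ has size at least two and is independent of $y_\alpha$. Put

$$r_\alpha=Ay_\alpha-y'_\alpha,\qquad\Theta=\sum_\alpha\mathbb E\|Wy_\alpha\|^2 .$$

The indices are partitioned into groups, and $\ell_\alpha$ is the size of the group containing $\alpha$. Round $m\in\{0,\dots,2N-1\}$ uses weights $\omega_{m\alpha}=\epsilon_{m\alpha}\mu_{m\alpha}$. The $\epsilon_{m\alpha}$ are independent uniform signs. The magnitudes $\mu_{m\alpha}\in\{0,\sqrt{\ell_\alpha}\}$ satisfy three conditions:

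- They are independent between groups.
- In each round, at most one magnitude per group is nonzero.
- $\sum_m\mu_{m\alpha}^2=N$ and $\mathbb E\mu_{m\alpha}^2\le1$.

The pilots, the signs, the magnitudes, and the samples $\hat A_m$ form four independent collections. Define

$$\hat r_\alpha=\frac1N\sum_m\omega_{m\alpha}\Big(\hat A_m\sum_\beta\omega_{m\beta}y_\beta-\sum_\beta\omega_{m\beta}y'_\beta\Big).\tag{9}$$

Each round costs one VJP. Stage 2 of Section 4.2 is the case of singleton groups with $\mu_{m\alpha}=\mathbf 1\{m<N\}$.

**Lemma C.1.** *Given the pilots, $\hat r_\alpha$ has mean $r_\alpha$. Let $L_\alpha$ be deterministic matrices such that $\|\sum_\alpha L_\alpha L_\alpha^\top\|$, $\|\sum_\alpha L_\alpha^\top L_\alpha\|$, and $\max_\alpha\ell_\alpha\|L_\alpha\|^2$ are all at most $V$. Then*

$$\mathbb E\Big\|\sum_\alpha L_\alpha(\hat r_\alpha-r_\alpha)\Big\|^2\le\frac{10\,V\Theta}N .$$

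*Proof.* Put $\Delta_m=\hat A_m-A$ and $\xi_{m\beta}=\Delta_my_\beta+r_\beta$. The sum in the statement equals $N^{-1}\sum_m(P_m+P'_m)$, where

$$P_m=\sum_\alpha\mu_{m\alpha}^2L_\alpha\Delta_my_\alpha,\qquad P'_m=\sum_{\alpha\ne\beta}\omega_{m\alpha}\omega_{m\beta}L_\alpha\xi_{m\beta}.$$

Given the pilots and magnitudes, the rounds are independent and centered, which proves the claim about the mean. Averaging over the signs shows that $P_m$ and $P'_m$ are orthogonal.

By (7), $\sum_\beta\mathbb E\|\xi_{m\beta}\|^2\le\frac32\Theta$. Sign products belonging to distinct unordered pairs are orthogonal, and $\mathbb E[\mu_{m\alpha}^2\mu_{m\beta}^2]\le1$ for $\alpha\ne\beta$. Hence

$$\mathbb E\|P'_m\|^2\le2\sum_{\alpha,\beta}\mathbb E\|L_\alpha\xi_{m\beta}\|^2\le3V\Theta .$$

Given the pilots and $\Delta_m$, the groups contribute independently to $P_m$. Bounding the variance of each contribution by its second moment gives

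$$\mathbb E\|P_m\|^2\le\mathbb E\Big\|\sum_\alpha\mathbb E[\mu_{m\alpha}^2]\,L_\alpha\Delta_my_\alpha\Big\|^2+\sum_\alpha\ell_\alpha\,\mathbb E\|L_\alpha\Delta_my_\alpha\|^2\le2V\Theta .$$

Summing over the $2N$ rounds finishes the proof. □

## C.2 Variance of StocFP

For a polynomial $h$, define the Hankel matrix $\mathcal H_m(h)=(h[i+l+1])_{i\ge m,\,l\ge0}$. For any polynomial $p$ of degree at most $m$, it is a submatrix of multiplication by $h-p$ on $L^2$ of the circle. Thus $\|\mathcal H_m(h)\|\le\|h-p\|_\infty$. In particular, Lemma A.2 gives

$$\|\mathcal H_m(\psi)\|^2\le D/(m+1).\tag{10}$$

**Lemma C.2.** *Define the linear map*

$$\mathcal L(h)x=\Big(b_i^{-1/2}\sum_{l\ge0}h[i+l+1]\,WA^lx\Big)_{i<K}.$$

*(a) Given the vectors $x_j$, StocFP estimates $\sum_jh_j(A)x_j$ without bias and with variance at most $\|\sum_j\mathcal L(h_j)x_j\|^2$.*

*(b) With unit batches, $\|\mathcal L(h)\|\le\|h\|_\infty$.*

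*(c) Let $k\ge1$ and suppose $\|\mathcal H_m(h)\|^2\le D/\max\{m+1,k\}$ for all $m$. With the schedule (5),*

$$\|\mathcal L(h)\|^2\le CD\,k^{-1/4}N^{-3/4}.$$

*Proof.* The mean of $w_{i+1}$ is $\sum_{j,l}h_j[i+l+1]A^lx_j$, so (a) follows from Lemma A.1(a).

By (7), the map $x\mapsto(WA^lx)_l$ is a contraction. Hence $\|\mathcal L(h)\|\le\|\mathrm{diag}(b_i^{-1/2})\mathcal H_0(h)\|$, which proves (b).

For (c), split the rows into the blocks $2^u\le i+1<2^{u+1}$. Then

$$\|\mathcal L(h)\|^2\le\sum_{u\ge0}\Big(\frac{2^{u+1}}N\Big)^{3/4}\frac D{\max\{2^u,k\}}\le CD\,k^{-1/4}N^{-3/4}.\qquad\square$$

**Remark 2.** *For $n\ge2K$, the schedule $b_i=\lceil n/(2(i+1)(1+\log K))\rceil$ uses at most $n$ samples. By (10) and the same block argument, StocFP then has variance at most $C(1+\log K)^2D/n$.*

## C.3 Proof of Theorem 4.3 for the Three-Stage Version

The number of samples is $N+2\sum_{t<K}b_t\le CN$. All $b_t\ge2$, so Lemma A.1(b,c) gives $\Theta\le2$. By (4), the error is

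$$\sum_t\psi_t(A)(\hat r_t-r_t)+\eta,$$

where $\eta$ is the error of StocFP in stage 3. The two terms are centered and orthogonal. By (6), Lemma C.1 applies to the first term with $V=D$. Its second moment is therefore at most $20D/N$.

For the second term, put $L_t=\mathcal L(\psi_t)$. Since $\mathcal H_m(\psi_t)=\mathcal H_{m+t+1}(\psi)$, (10) and Lemma C.2(c) give

$$\|L_t\|^2\le CD\,(t+1)^{-1/4}N^{-3/4}.$$

The $r_t$ are martingale differences with $\mathbb E\|r_t\|^2\le\mathbb E\|Wy_t\|^2/b_t$. Apply Lemma C.2(a), and then Lemma C.1 with $V=\sum_t\|L_t\|^2$. This yields

$$\mathbb E\|\eta\|^2\le\mathbb E\Big\|\sum_tL_t\hat r_t\Big\|^2\le2\max_{t<K}\frac{\|L_t\|^2}{b_t}+\frac{20}N\sum_{t<K}\|L_t\|^2\le\frac{CD}N\Big[\Big(\frac KN\Big)^{1/2}+\Big(\frac KN\Big)^{3/4}\Big].\qquad\square$$

# D Streaming MuxFP

We split $\psi$ into dyadic pieces, compute each piece by a recursion on two vectors, and multiplex these recursions as they advance.

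## D.1 Chains

A *chain* of length $\ell$ is a list $U_0,\dots,U_\ell$ of orthogonal $2\times2$ matrices. With $\Lambda(z)=\mathrm{diag}(z,1)$, define

$$X_0=U_0e_1,\qquad X_{t+1}=U_{t+1}\Lambda X_t,\qquad q_t=e_1^\top X_t,\qquad p_t=e_1^\top U_\ell\Lambda U_{\ell-1}\cdots\Lambda U_{t+1}e_1 .$$

We say that the chain *computes* $q_\ell$. On the circle, $|p_t|\le1$. Let $Q=(q_t[i])_{t,i<\ell}$, and note that $\deg q_t\le t$. The *trivial chain* has all $U_t=I$. It computes $z^\ell$ and has $Q=I$.

**Lemma D.1.** *Every real polynomial $g$ with $\deg g\le\ell$ and $\|g\|_\infty\le\frac12$ is computed by a chain of length $\ell$ such that $\|Q\|\le1$ and $\sum_{t<\ell}|p_t(z)|^2\le\frac32D_z(g)$.*

*Proof.* (Construction) By the Fejér–Riesz theorem, there is a real polynomial $o$ of degree at most $\ell$, with no zeros in the closed disc, such that $|o|^2=1-|g|^2$ on the circle. Write $h^*(z)=z^\ell h(1/z)$, and set $X_\ell=(g,o^*)^\top$.

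Suppose that $X_t$ has degree at most $t\ge1$ and unit norm on the circle. The coefficient of $z^t$ in $X_t(1/z)^\top X_t(z)=1$ shows that $X_t[0]\perp X_t[t]$. Choose an orthogonal $U_t$ with $U_t^\top X_t[0]\in\mathbb Re_2$ and $U_t^\top X_t[t]\in\mathbb Re_1$. Then $X_{t-1}=\Lambda^{-1}U_t^\top X_t$ is a polynomial of degree at most $t-1$ with unit norm on the circle. The process ends at a constant unit vector $X_0=U_0e_1$.

(Conditioning) Summing the identities

$$X_t(w)^\top X_t(z)-X_{t+1}(w)^\top X_{t+1}(z)=(1-zw)\,q_t(z)q_t(w)$$

gives

$$\sum_{t<\ell}q_t(z)q_t(w)=\frac{1-g(z)g(w)-o^*(z)o^*(w)}{1-zw}.$$

Let $\mathcal T(h)$ be the $\ell\times\ell$ lower triangular Toeplitz matrix of a bounded analytic function $h$. It satisfies $\|\mathcal T(h)\|\le\|h\|_\infty$. Comparing coefficients gives

$$Q^\top Q=I-\mathcal T(g)\mathcal T(g)^\top-\mathcal T(o^*)\mathcal T(o^*)^\top .$$

Since $oo^*=z^\ell-gg^*$, the functions $o^*$ and $-gg^*/o$ share their first $\ell$ coefficients. Thus $\|\mathcal T(o^*)\|^2\le\frac{1/16}{3/4}=\frac1{12}$. Together with $\|\mathcal T(g)\|^2\le\frac14$, this gives $\frac23I\preceq Q^\top Q\preceq I$.

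Finally, telescoping the matrix product gives

$$\frac{g(z)-g(w)}{z-w}=\sum_{t<\ell}p_t(z)q_t(w).$$

Because $Q$ is square, $D_z(g)=\|Q^\top(p_t(z))_t\|^2\ge\frac23\sum_t|p_t(z)|^2$. □

## D.2 Dyadic Decomposition

Let $k_j=2^j$, $m_j=2^j-1$, and $B_j=\{m_j,\dots,m_{j+1}-1\}$. Let $J$ be the least integer with $m_J\ge K$. Then $k_j\le K$ for $j<J$. Define

$$h_j(z)=\sum_{i\ge0}\min\{1,i/k_j\}\,a_{m_j+i}\,z^i,\qquad g_j=h_j-z^{k_j}h_{j+1}.$$

We have $h_0=\psi-a_0$, $h_J=0$, and $\deg g_j<3k_j$.

**Lemma D.2.** *For $|z|=1$,*

$$\sum_jk_j|h_j(z)|^2\le D,\qquad|g_j(z)|\le2\sqrt{D/k_j},\qquad\sum_jD_z(g_j)\le CD .$$

*With the schedule (5), $\|\mathcal L(h_j)\|^2\le CD\,k_j^{-1/4}N^{-3/4}$.*

*Proof.* We have $z^{m_j}h_j=k_j^{-1}\sum_{t\in B_j}T_t$. Hence $k_j|h_j|^2\le\sum_{t\in B_j}|T_t|^2$, which gives the first two claims.

The quantity $D_z(g_j)$ is the sum, over $s\in B_j\cup B_{j+1}$, of the squared moduli of the tails of $z^{m_j}g_j$ beyond degree $s$. Such a tail equals

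$$k_j^{-1}\sum_{t\in B_j}T_{\max\{s,t\}}-k_{j+1}^{-1}\sum_{t\in B_{j+1}}T_{\max\{s,t\}} .$$

Use $|T_{\max\{s,t\}}|\le|T_s|+|T_t|$ and Cauchy–Schwarz to obtain $D_z(g_j)\le C\sum_{t\in B_j\cup B_{j+1}}|T_t|^2$. Summing over $j$ proves the third claim.

For $m<k_j$, we have $\|\mathcal H_m(h_j)\|^2\le\|h_j\|_\infty^2\le D/k_j$. For $m\ge k_j$, we have $\mathcal H_m(h_j)=\mathcal H_{m+m_j}(\psi)$. The last claim follows from (10) and Lemma C.2(c). □

For $s_0=c$ and arbitrary vectors $s_1,\dots,s_{J-1}$, the relation $h_j=g_j+z^{k_j}h_{j+1}$ telescopes to

$$\psi(A)c=a_0c+\sum_{j<J}g_j(A)s_j+\sum_{j<J-1}h_{j+1}(A)\big(A^{k_j}s_j-s_{j+1}\big).\tag{11}$$

## D.3 The Algorithm

Put $\lambda_j=4\sqrt{D/k_j}$. We use two kinds of chains $\tau$ at scale $j$. Each computes a polynomial $\pi_\tau$ and has a multiplier $G_\tau$.

- For $j<J$, the *branch* is the chain of length $4k_j$ from Lemma D.1 with $\pi_\tau=g_j/\lambda_j$. Its multiplier is $G_\tau=\lambda_j$.
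- For $j<J-1$, the *link* is the trivial chain of length $k_j$, so $\pi_\tau=z^{k_j}$. Its multiplier is $G_\tau=h_{j+1}$.

Every length $\ell_\tau$ divides $N$, and $\|G_\tau\|_\infty^2\le16D/k_j$.

**Stage 1.** Run StocRB with the schedule (5), and keep only the vectors $s_j=y_{m_j}$ for $j<J$.

**Stage 2.** For each chain at scale $j$, start from $Y_0=U_0(s_j,0)$ and $Z_0=0$. Using fresh minibatches $\bar A_t,\bar A'_t$ of size $b_{m_j}$, iterate

$$Y_{t+1}=U_{t+1}\big(\bar A_tY_t^{(1)},\,Y_t^{(2)}\big),\qquad Z_{t+1}=U_{t+1}\big(\bar A'_tZ_t^{(1)}+\hat r_{\tau t},\,Z_t^{(2)}\big).$$

The pilot pairs are $(y_{\tau t},y'_{\tau t})=(Y_t^{(1)},\bar A_tY_t^{(1)})$. The estimates $\hat r_{\tau t}$ come from (9), with one group per chain. Each chain draws an independent uniform offset $O_\tau\in\{0,\dots,N-1\}$. Its index $t$ has nonzero magnitude in round $m$ exactly when

$$tN/\ell_\tau\le m-O_\tau<(t+1)N/\ell_\tau .$$

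The output of the chain is $v_\tau=Y_{\ell_\tau}^{(1)}+Z_{\ell_\tau}^{(1)}$.

**Stage 3.** Put $d_j=v_{\mathrm{link}\,j}-s_{j+1}$. Estimate $\sum_{j<J-1}h_{j+1}(A)d_j$ by StocFP with the schedule (5), and add $a_0c+\sum_{j<J}\lambda_jv_{\mathrm{branch}\,j}$.

Each index is active in exactly $N/\ell_\tau$ rounds, and it is active in any given round with probability at most $1/\ell_\tau$. The pilots do not depend on the multiplexed rounds. The conditions of Section C.1 therefore hold.

The indices of a chain become active in order. A chain computes its pilot pair when an index becomes active, accumulates $\hat r_{\tau t}$, and then advances $Y$ and $Z$. It thus stores $O(1)$ vectors. The offsets determine the order in which fresh samples are consumed, which does not affect their joint law.

In total, the algorithm stores $O(J)$ vectors and $O(K)$ precomputed scalars, and it performs $O(NdJ)$ operations besides the VJPs. The number of samples is at most

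$$2\sum_{t<K}b_t+2N+10\sum_{j<J}k_jb_{m_j}\le CN .$$

## D.4 Proof of Theorem 4.3 for the Streaming Version

Put $\gamma_j=(k_j/N)^{3/4}$. Then $1/b_{m_j}\le\gamma_j$, $k_j/N\le\gamma_j$, and $\sum_j\gamma_j\le C$. Lemma A.1(a) and (7) give

$$\mathbb Es_j=A^{m_j}c,\qquad\mathbb E\|s_j-A^{m_j}c\|^2\le\gamma_j.\tag{12}$$

(Total pilot noise) Consider a chain at scale $j$. By Lemma A.1(b), the bound $\|Q\|\le1$, and (12),

$$\sum_t\mathbb E\|Wy_{\tau t}\|^2\le2\sum_t\mathbb E\|Wq_t(A)s_j\|^2\le2\sum_{i<4k_j}\mathbb E\|WA^is_j\|^2\le2\sum_{i<4k_j}\|WA^{m_j+i}c\|^2+2\gamma_j .$$

Each integer lies in at most three of the intervals $[m_j,m_j+4k_j)$. Summing over the chains and using (7) gives $\Theta\le C$.

(Error decomposition) Since $y'_{\tau t}=Ay_{\tau t}-r_{\tau t}$, unrolling the two recursions gives

$$v_\tau-\pi_\tau(A)s_j=\sum_tp_{\tau t}(A)(\hat r_{\tau t}-r_{\tau t})+\eta_\tau,\qquad\eta_\tau=Z_{\ell_\tau}^{(1)}-\bar Z_{\ell_\tau}^{(1)}.\tag{13}$$

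By (11), the total error is

$$\sum_{\tau,t}(G_\tau p_{\tau t})(A)(\hat r_{\tau t}-r_{\tau t})+\sum_\tau G_\tau(A)\eta_\tau+\eta,\tag{14}$$

where $\eta$ is the error of StocFP in stage 3. All three terms are centered, so the estimator is unbiased.

(First term) On the circle, Lemmas D.1 and D.2 give

$$\sum_{\tau,t}|G_\tau p_{\tau t}|^2\le\tfrac32\sum_jD_z(g_j)+\sum_jk_j|h_{j+1}|^2\le CD,\qquad\ell_\tau|G_\tau p_{\tau t}|^2\le64D .$$

By (6) and Lemma C.1, the first term of (14) has second moment at most $CD/N$.

(Second term) Fix a chain at scale $j$. Let $L_t$ map a single input at step $t$ to the resulting list $(W\bar Z_u^{(1)})_{u<\ell_\tau}$. Lemma A.1(c) gives $\|L_t\|\le1$. The $r_{\tau t}$ are martingale differences. Apply Lemma A.1(a), and then Lemma C.1 with $V=\ell_\tau$ and zero matrices on all other chains. This gives

$$\mathbb E\|\eta_\tau\|^2\le\gamma_j\,\mathbb E\Big\|\sum_tL_t\hat r_{\tau t}\Big\|^2\le\gamma_j\Big(\Theta\gamma_j+\frac{10\,\Theta\ell_\tau}N\Big)\le C\gamma_j^2 .$$

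By Minkowski's inequality, the root mean square of the second term of (14) is at most

$$C\sum_j\sqrt{D/k_j}\;\gamma_j=C\sqrt{D/N}\sum_j(k_j/N)^{1/4}\le C\sqrt{D/N}.$$

(Third term) For a link, (13) and Lemma C.1 with $V=k_j$ give

$$\mathbb E\|v_\tau-A^{k_j}s_j\|^2\le C(k_j/N+\gamma_j^2).$$

Together with (12), this yields $\mathbb E\|d_j\|^2\le C\gamma_j$. By Lemmas C.2(a) and D.2 and Minkowski's inequality,

$$\big(\mathbb E\|\eta\|^2\big)^{1/2}\le C\sum_j\big(D\,k_j^{-1/4}N^{-3/4}\gamma_j\big)^{1/2}=C\sqrt{D/N}\sum_j(k_j/N)^{1/4}\le C\sqrt{D/N}.\qquad\square$$

## D.5 Proof of Theorem 4.4

Let $C_0N$ bound the number of samples in Theorem 4.3. If $n\ge8C_0$, let $N$ be the largest power of two with $C_0N\le n/2$, and put $K=N/4$. Otherwise put $K=1$. In both cases $n\le CK$.

Set $\tilde\psi=\sigma_K\psi^r$ with $r=1-\frac1{2n}$. Lemmas A.2 and A.3 give

$$\|\psi-\tilde\psi\|_\infty^2\le C\,\Omega_n(\psi),\qquad D(\tilde\psi)\le Cn\,\Omega_n(\psi).$$

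If $K=1$, then $\tilde\psi$ is constant and needs no samples. Otherwise, estimate $\tilde\psi(A)c$ by streaming MuxFP, which has variance at most $CD(\tilde\psi)/N\le C\,\Omega_n(\psi)$. By (6), the squared bias is also at most $C\,\Omega_n(\psi)$. The storage and operation counts are those of Section D.3.

If $\deg\psi\le n/2$, use the remaining samples to add a unit-batch StocFP estimate of $(\psi-\tilde\psi)(A)c$. This removes the bias. By Lemma C.2(a,b), it adds variance at most $\|\psi-\tilde\psi\|_\infty^2\le C\,\Omega_n(\psi)$. □

# E Analysis of Unmixed Estimators

## E.1 Proof of Theorem 4.5

Nonnegative coefficients give $\|\psi_t\|_\infty=\psi_t(1)$, so $D=\sum_t\psi_t(1)^2$ and $\sum_tb_t\le n$. By (4), the error of StocRB is $-\sum_t\psi_t(A)r_t$, which is a sum of martingale differences. With $\delta_t=\mathbb E\|Wy_t\|^2$, its variance is at most

$$\sum_t\frac{\psi_t(1)^2}{b_t}\,\delta_t\le\frac D{n-2K}\sum_t\Big(1-\frac1{b_t}\Big)\delta_t\le\frac D{n-2K}.$$

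The last step uses Lemma A.1(b,c). □

## E.2 Proof of Theorem 4.6

Let $J$ now be the largest integer with $2\cdot4^J\le K$. Put $\kappa_j=4^j$ and $\zeta_j=e^{\mathrm i/j}$, and define

$$\psi(z)=\sum_{j=1}^J\kappa_j^{-3/2}\sum_{k=\kappa_j}^{2\kappa_j-1}\big(\zeta_j^k+\zeta_j^{-k}\big)z^k .$$

Call the points $\zeta_l^{\pm1}$ *centers*. Each center $\zeta=\zeta_l^{\pm1}$ is at distance at least $1/(Cl^2)$ from all other centers. Its block in $\psi$ is $\kappa_l^{-3/2}\sum_{\kappa_l\le k<2\kappa_l}(z/\zeta)^k$. For $|z|\le1$, every tail of this block has modulus at most

$$\kappa_l^{-1/2}\min\Big\{1,\frac2{\kappa_l|z-\zeta|}\Big\}.\tag{15}$$

(Bounding $D$) Fix $|z|=1$, and let $u_l$ be the sum of the minima in (15) over the two centers $\zeta_l^{\pm1}$. Apart from one center nearest to $z$, every center $\zeta_l^{\pm1}$ is at distance at least $1/(Cl^2)$ from $z$. Hence $\sum_lu_l^2\le C$.

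Assign each $t<2\kappa_J$ to the least $j\ge1$ with $t<2\kappa_j$. Then $|T_t(z)|\le\sum_{l\ge j}\kappa_l^{-1/2}u_l$. Young's convolution inequality gives

$$D_z(\psi)\le2\sum_j\Big(\sum_{l\ge j}2^{j-l}u_l\Big)^2\le8\sum_lu_l^2\le C .$$

(The instance) On $\mathbb C^J$, let $c=J^{-1/2}(1,\dots,1)$, and let $\hat A$ be diagonal with independent entries. Entry $j$ equals $\zeta_j$ with probability $1-1/\kappa_j$ and equals $0$ otherwise. Its mean is $z_j=(1-1/\kappa_j)\zeta_j$, and its variance is $|z_j|/\kappa_j$.

For a polynomial $h$, both (2) and (3) output $\sum_kh[k]\bar A_0\cdots\bar A_{k-1}c$, because the samples commute. Expand this output in products of the independent centered variables $\bar A_t-A$. Distinct products are orthogonal. In coordinate $j$, the linear term for $t$ has coefficient $J^{-1/2}\sum_{k>t}h[k]z_j^{k-1}$. Keeping only the linear terms shows that the variance is at least $\sum_t\nu_t(h)^2/b_t$, where

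$$\nu_t(h)^2=\frac1J\sum_j\frac1{\kappa_j}\Big|\sum_{k>t}h[k]z_j^k\Big|^2 .$$

Each $\nu_t$ is a seminorm. Cauchy–Schwarz over all batches of all runs, followed by the triangle inequality, shows that every unmixed estimator has variance at least

$$\frac1n\Big(\sum_i\sum_t\nu_t(\psi^{(i)})\Big)^2\ge\frac1n\Big(\sum_t\nu_t(\psi)\Big)^2.\tag{16}$$

(Evaluating the bound) For $\kappa_j/2\le t<\kappa_j$, the tail $T_t$ consists exactly of the blocks with $l\ge j$. At $z_j$, the block with center $\zeta_j$ is positive and at least

$$\kappa_j^{-1/2}(1-1/\kappa_j)^{2\kappa_j}\ge\kappa_j^{-1/2}/16 .$$

Every other center $\zeta$ satisfies $|z_j-\zeta|\ge|\zeta_j-\zeta|/2$, since $\zeta_j$ is the point of the circle nearest to $z_j$. By (15), the other blocks contribute at most $C\kappa_j^{-1/2}\sum_{l\ge j}l^24^{-l}$.

Hence there is a universal $j_0$ such that $|T_t(z_j)|\ge\kappa_j^{-1/2}/32$ for $j>j_0$. For each such $j$, there are $\kappa_j/2$ values of $t$ with $\nu_t(\psi)\ge1/(32\kappa_j\sqrt J)$. These ranges of $t$ are disjoint, so

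$$\sum_t\nu_t(\psi)\ge\frac{J-j_0}{64\sqrt J}.$$

Substituting this into (16) and using $J\asymp\log K$ completes the proof. □
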